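# Networks of Clegg integrators: universal approximation and near-optimal peak-to-peak control from a scalar measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedforward networks of stable linear filters and time-regularized Clegg integrators are studied, each integrator being reset at the zero crossings of its own linear combination of internal signals. These networks are shown to approximate every causal time-invariant operator that has a scalar input, has fading memory, and commutes with multiplication by real constants. For vector inputs, approximation is possible exactly when the operator is also linear on each non-decaying real exponential mode. The result is applied to stabilizable and detectable linear plants with one measured signal, in which no regulated output has direct feedthrough from both disturbance and control. For these plants, reset controllers come arbitrarily close to the best uniform asymptotic peak-to-peak gain of all well-posed, measurable, finite-gain stabilizing controllers, including nonlinear and time-varying ones. The advantage over linear time-invariant control can be arbitrarily large. With several measurements the optimality statement fails.

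*Notation*: $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $\|w\|_\infty=\operatorname{ess\,sup}|w(t)|$. The imaginary unit is $j$. Inputs are extended by zero to negative times. LTI stands for linear and time-invariant.

## 1. Introduction

Clegg [1] and Horowitz [2] proposed resetting as a way around the limitations of linear feedback. The attraction is that a reset element is nonlinear, while its response still scales with the amplitude of its input. It was later proved that reset controllers meet some step-response specifications that no LTI controller meets [3, 4]. Filters in the trigger path have also been used to shape phase and harmonics [5]. These results exhibit particular benefits, but they leave two basic questions open. Which nonlinear behaviors can be obtained by resetting? How far is the best reset controller from the best controller of any kind?

Baños and Barreiro [6] introduced a Clegg integrator (CI) with a zero-crossing detector and two inputs, one to be integrated and one to act as a trigger. They proposed it as a building block, and in their controllers all blocks are triggered by the error. Such a controller can respond linearly to all positive inputs at once, so it cannot reproduce a general nonlinear operator. Here the block is left unchanged, but each copy is given its own trigger. Both questions then have precise answers.

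1. Networks of CI blocks and linear filters approximate every homogeneous fading-memory operator with a scalar input. For vector inputs the approximable operators are characterized (Theorem 3.1).
2. Consider a known linear plant with a scalar measurement, satisfying Assumption A of Section 4. Reset controllers match, up to any tolerance, the peak-to-peak gain of every admissible nonlinear time-varying controller (Theorem 4.1). Admissibility means well-posedness, measurability and finite-gain stability. The gain bound is required after a transient that is uniform over bounded initial states and disturbances.
3. There are single-input single-output tracking loops in which a reset controller has gain at most 4, while the best LTI gain is as large as desired (Corollary 4.3).

The estimates hold for all hybrid solutions and all initial states. The loops obtained are exponentially stable whatever the reset instants are, so the chaotic reset intervals found in [6] cause no difficulty. No useful bound on the number of blocks is claimed.

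The model for the first result is the theorem of Boyd and Chua [7], in which a filter bank is followed by a static polynomial map; see [8, 9] for recent developments. Their argument does not apply here. A reset network has no static nonlinearity, it is linear between zero crossings, and zero crossings need not occur at all.

Regarding the second and third results, Stoorvogel [10] showed that nonlinear feedback can improve on the optimal linear peak-to-peak gain. Nonlinear solutions based on invariant sets and set-valued observers appear in [11, 12]. The contribution here is that zeroing integrators at zero crossings already gives all of that improvement. The proof adapts the averaging over time shifts used for linear controllers in [13]. The examples rest on classical facts about lacunary series [14].

### 1.1. Background: homogeneous operators with fading memory

The *history* of a signal $e$ at time $t$ is $e_t(\theta)=e(t-\theta)$, $\theta\ge0$. Let $\mathbb B_m$ be the closed unit ball of $L^\infty([0,\infty),\mathbb R^m)$ with the weak* topology. It is compact and metrizable.

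Denote by $\mathcal F_m$ the space of maps $F$, from histories to a given Euclidean space, that are continuous on $\mathbb B_m$ and *homogeneous*:
$$F(\lambda h)=\lambda F(h)\qquad\text{for all }\lambda\in\mathbb R .$$
Each $F$ defines a causal time-invariant operator $v(t)=F(e_t)$. Weak* continuity is the form of fading memory used here, and it is uniform on every ball. A typical example is a stable strictly proper filter followed by a continuous homogeneous static map.

The filters $(s+1)^{-k}$ correspond to the functionals
$$\xi_k(h)=\int_0^\infty \frac{\theta^{k-1}e^{-\theta}}{(k-1)!}\,h(\theta)\,d\theta ,\qquad k\ge1 .$$
The Laplace transform of $h$ satisfies
$$\hat h(p)=\sum_{k\ge1}\xi_k(h)(1-p)^{k-1},\qquad |p-1|<1. \tag{1}$$
Hence the $\xi_k(h)$ with $k\ge2$ all vanish only for $h=0$, and their kernels span a dense subspace of $L^1$.

### 1.2. Organization of the manuscript

Section 2 defines reset networks and builds a gate from CI blocks. Section 3 proves the approximation theorem. Section 4 treats the closed loop, with a case study and a counterexample for several measurements.

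## 2. From the Clegg integrator to reset networks

### 2.1. Reset networks and their solutions

The time-regularized CI block of [6] has a state $(p,q,\tau)\in\mathbb R\times\{1,-1\}\times[0,\infty)$, an input $e_{CI}$ and a trigger $g$:
$$
\begin{cases}
\dot p=e_{CI},\quad\dot\tau=1, & qg\le0\ \text{ or }\ \tau\le\tau_m,\\
(p,q,\tau)^+=(0,-q,0), & qg\ge0\ \text{ and }\ \tau\ge\tau_m .
\end{cases}\tag{2}
$$
Here $\tau_m>0$ is the minimum dwell-time. The choice $e_{CI}=(f-p)/\delta$ gives a first order reset element (FORE) with input $f$ and time constant $\delta>0$.

A *reset network* with input $e$ is a system
$$\dot x_f=A_fx_f+B_fe,\qquad \delta_i\dot p_i=f_i-p_i,\quad i=1,\dots,n_r, \tag{3}$$
where $A_f$ is Hurwitz. Each $p_i$ is either an ordinary lag or a FORE with trigger $g_i$. Both $f_i$ and $g_i$ are linear functions of $(x_f,p_1,\dots,p_{i-1})$, and all blocks have the same $\tau_m$. A *signal* of the network, and in particular its output $v$, is a linear function of $X=(x_f,p_1,\dots,p_{n_r})$.

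Solutions are understood as in [15]. The network may flow when all blocks may flow, and any enabled block may jump. Estimates on signals are meant outside the reset instants.

**Proposition 2.1.** *For a reset network with a bounded input:*

1. *Maximal solutions exist for all $t\ge0$ and have finitely many resets in bounded intervals.*
2. *There are $C,\lambda_0>0$ such that $\|X(t)\|\le Ce^{-\lambda_0t}\|X(0)\|+C\|e\|_\infty$, whatever the reset instants are.*
3. *If $t_1\ge\tau_m$ and a trigger is positive on one open subinterval of $[t_1,t_2]$ and negative on another, its block is reset in $[t_1-\tau_m,t_2)$.*
4. *If a trigger keeps one strict sign on $[t_1,t_2]$, its block is not reset in $(t_1+\tau_m,t_2]$.*

*Proof.* 1. A state at which no jump is enabled is interior to the flow set. Flows are linear, and the resets of each block are at least $\tau_m$ apart.

2\. Resets do not increase $|p_i|$, so $|p_i|$ is dominated by the response of an ordinary lag to $|f_i|$. The bound follows by induction on $i$.

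3\. Otherwise $q$ is constant and $\tau>\tau_m$ on $(t_1,t_2)$, which forces $qg\le0$ there.

4\. If $qg>0$, a reset is forced by time $t_1+\tau_m$. Once $qg<0$, no reset is possible. $\Box$

A property holds *eventually* if, for each $R$, there is $T$ such that it holds for $t\ge T$ along all solutions with $\|e\|_\infty\le1$ and $\|X(0)\|\le R$. The initial values of $q$ and $\tau$ are arbitrary.

A solution with $X(0)=0$ can be prolonged into the past with zero input, since all triggers then vanish. An estimate that holds eventually therefore holds for all $t\ge0$ when the network starts at rest.

A signal is *$L$-regular*, with $L\ge1$, if it is eventually bounded by $L$ and $L$-Lipschitz. Let such a signal $f$ be the input of a FORE. Let $a(t)$ be the time since the last reset, with $a=\infty$ if there has been none. Variation of constants gives, eventually,
$$\big|p(t)-(1-e^{-a(t)/\delta})f(t)\big|\le2L\delta. \tag{4}$$

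### 2.2. A gate with several triggers

The basic circuit transmits a signal unless some member of a finite family has recently changed sign. Its time windows do not depend on the size of the family, which is essential later.

**Proposition 2.2.** *Let $f$ be $L$-regular, $0<\eta<1$, $\nu=\eta/(8L)$, $0<\Delta\le\nu$ and $\tau_m\le\nu^2\Delta$. Let $\mathcal G$ be a finite family of continuous signals. The network can be extended by a signal $\Gamma=\Gamma(f;\mathcal G)$ such that, eventually,*
$$|\Gamma(t)-\alpha(t)f(t)|\le\eta\quad\text{for some }\alpha(t)\in[0,1].$$
*Moreover, one may take*

- *$\alpha(t)=1$ if no member of $\mathcal G$ vanishes on $[t-\Delta,t]$;*
- *$\alpha(t)=0$ if some member of $\mathcal G$ takes both strict signs on $[t-\nu^2\Delta,t]$.*

*Proof.* Write $\mathcal G=\{g_1,\dots,g_n\}$ and $\ell=\tau_m/(2n+2)$. Choose $\rho>0$ with $4nL\rho\le\eta/16$ and $2ne^{-\ell/\rho}\le1/2$. Let $p_i$ be a FORE with input $f$, trigger $g_i$ and time constant $\rho$. Let $\Gamma$ be a FORE with input $f$, time constant $\delta=\nu\Delta$ and trigger
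$$g_0=f-2\sum_{i=1}^n(f-p_i).$$

Since $2L\delta\le\eta/4$, (4) gives the first estimate with error $\eta/4$. If $|f(t)|\le\eta/2$, every $\alpha\in[0,1]$ is then acceptable. By symmetry it remains to consider $f(t)>\eta/2$, in which case $f\ge\eta/4$ on $[t-\Delta,t]$.

Let $a_i$ be the time since the last reset of $p_i$. By (4),
$$\Big|g_0-f\Big(1-2\sum_ie^{-a_i/\rho}\Big)\Big|\le\eta/16 .$$
Thus, on $[t-\Delta,t]$, the trigger $g_0$ is positive whenever all $a_i\ge\ell$. It is negative on a short interval after each reset of any $p_i$.

Suppose that no $g_i$ vanishes on $[t-\Delta,t]$. By Proposition 2.1(4), no $p_i$ is reset in $(t-\Delta+\tau_m,t]$. Hence $g_0>0$ on $[t-\Delta+2\tau_m,t]$, and $\Gamma$ is not reset in $(t-\Delta+3\tau_m,t]$. Therefore
$$|\Gamma(t)-f(t)|\le Le^{-1/(2\nu)}+\eta/4\le\eta .$$

Suppose now that $g_i$ takes both signs on $[t-\nu^2\Delta,t]$. Then $p_i$ is reset at some $t_1\in[t-\nu^2\Delta-\tau_m,t)$. Each of $p_1,\dots,p_n$ is reset at most once in $[t_1-\tau_m,t_1)$. This interval therefore contains a gap of length $2\ell$ without such resets, and $g_0>0$ on the second half of the gap. Since $g_0<0$ just after $t_1$, the block $\Gamma$ is reset in $[t_1-2\tau_m,t)$. So its last reset is at most $4\nu^2\Delta$ old, and (4) gives $|\Gamma(t)|\le4L\nu+\eta/4\le\eta$. $\Box$

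## 3. Approximation by reset networks

A network *$\varepsilon$-realizes* $F\in\mathcal F_m$ if, eventually, $|v(t)-F(e_t)|\le\varepsilon$. By scaling, every solution starting at rest then satisfies $|v(t)-F(e_t)|\le\varepsilon\|e\|_\infty$ for all $t\ge0$ and all bounded inputs.

**Theorem 3.1.** *A map $F\in\mathcal F_m$ can be $\varepsilon$-realized for every $\varepsilon>0$ if and only if*
$$c\mapsto F(ce^{-s\theta})\ \text{ is linear on }\mathbb R^m\text{ for each }s\ge0. \tag{5}$$
*In particular, every $F\in\mathcal F_1$ can be so realized. Given $F$ satisfying (5) and $\varepsilon$, a network exists for each sufficiently small $\tau_m$.*

The idea is as follows. Zero crossings reveal the direction of the state of a filter bank, but only while that direction moves. For a large bank it is at rest only on inputs close to real exponentials, where a linear filter can reproduce $F$. The next three propositions carry this out. It suffices to treat scalar-valued $F$.

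### 3.1. Reduction to a filter bank

For $N\ge3$, put $x=(\xi_2,\dots,\xi_N)\in\mathbb R^d$, with $d=m(N-1)$. Along any input, $\dot x=(\xi_1-\xi_2,\dots,\xi_{N-1}-\xi_N)$. Hence
$$\sigma=\|x\wedge\dot x\|=\big(\|x\|^2\|\dot x\|^2-(x^\top\dot x)^2\big)^{1/2}$$
is a continuous function of the history. The direction $x/\|x\|$ moves with speed $\sigma/\|x\|^2$.

**Proposition 3.2.** *Let $F$ satisfy (5) and let $\varepsilon>0$. There exist $N$, a row vector $c_0$, a continuous homogeneous $\varphi:\mathbb R^d\to\mathbb R$ and $\kappa>0$ such that, on $\mathbb B_m$,*
$$|F-c_0x-\varphi(x)|\le\varepsilon,\qquad\text{and}\qquad|\varphi(x)|\le3\varepsilon\ \text{ wherever }\sigma\le2\kappa .$$

*Proof.* Replace $h$ by its means on the cells of a fine partition of a long interval $[0,T]$, and by zero beyond $T$. The result tends weak* to $h$, uniformly on $\mathbb B_m$, because the same operation converges strongly to the identity on $L^1$. Each mean is uniformly approximated by linear combinations of the $\xi_k$, $k\ge2$. Uniform continuity of $F$ on $2\mathbb B_m$ thus gives $N$ and a linear map $\Pi:\mathbb R^d\to L^\infty$ such that $\varphi_0=F\circ\Pi$ satisfies $|F-\varphi_0(x)|\le\varepsilon$.

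Let $E=\{ce^{-s\theta}:|c|\le1,\ s\ge0\}$. By (5), $F(ce^{-s\theta})=\psi(s)c$, where $\psi$ is continuous on $[0,\infty)$ and vanishes at infinity. Also $\xi_k(ce^{-s\theta})=(1+s)^{-k}c$. By the Stone–Weierstrass theorem, after increasing $N$ there is $c_0$ with $|F-c_0x|\le\varepsilon$ on $E$. Put $\varphi(x)=\varphi_0(x)-c_0x$. Then $|\varphi(x)|\le2\varepsilon$ on $E$.

Keep this function of the history fixed, and write $\sigma_N$ to show the dependence of $\sigma$ on $N$. The compact set $Z=\{h\in\mathbb B_m:|\varphi(x(h))|\ge3\varepsilon\}$ is disjoint from $E$, and $0\in E$.

Suppose that $h\in Z$ and $\sigma_N(h)=0$ for all $N$. Since $(\xi_k(h))_{k\ge2}\ne0$, there is a real $s$ with $\xi_{k-1}-\xi_k=s\xi_k$ for all $k\ge2$. Necessarily $s\neq-1$, and $\xi_k=(1+s)^{-k}c$ with $c\ne0$. By (1), $\hat h(p)=c/(p+s)$ near $p=1$. Since $\hat h$ is analytic in the open right half-plane, $s\ge0$. Thus $h\in E$, a contradiction.

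The functions $\sigma_N$ increase with $N$. By compactness, one of them is bounded away from zero on $Z$, which gives $\kappa$. $\Box$

From now on, $x(t)$ and $\sigma(t)$ refer to the actual filter bank. Their difference from the values at the history $e_t$ tends to zero, uniformly over bounded initial states. Fix $L\ge1$ such that $\|x\|,\|\dot x\|,\|\ddot x\|\le L$ eventually. Then $\sigma$ is eventually $L^2$-Lipschitz.

### 3.2. Detection of motion

**Proposition 3.3.** *Let $\kappa>0$ and $0<\eta<1$. There exist $\kappa'\in(0,\kappa)$ and $L'$ with the following property. For each sufficiently small $\tau_m$, there is a network with $L'$-regular signals $f_1,\dots,f_d$ such that, eventually,*
$$|f_i-\alpha_ix_i|\le\eta,\qquad\alpha_i(t)\in[0,1],$$
*where $\alpha_i=1$ if $\sigma\ge\kappa$, and $\alpha_i=0$ if $\sigma\le\kappa'$.*

*Proof.* Fix $i$, and put $\eta_1=\eta/4$ and $\nu=\eta_1/(8L)$. Wherever $|x_i|\ge\eta_1/2$, the ratios $r_l=x_l/x_i$ satisfy
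$$|r_l|,|\ddot r_l|\le C,\qquad C^{-1}\sigma\le\max_l|\dot r_l|\le C\sigma, \tag{6}$$
with $C\ge1$ depending only on $L,\eta,d$. The second part follows from $\dot r_l=(x_i\dot x_l-x_l\dot x_i)/x_i^2$ and $x\wedge\dot x=x_i\,x\wedge\dot r$.

Choose an integer $n\ge dL/\eta_1$, and set
$$\kappa'=\frac{\nu^2\kappa}{25C^2n},\qquad\Delta=\min\{\nu,\kappa'\},\qquad b=\frac{\nu^2\Delta\kappa}{8C}.$$
Define $n$ staggered grids of triggers,
$$\mathcal G_k=\{x_l-\beta x_i:\ l\ne i,\ \beta\in b(\mathbb Z+k/n),\ |\beta|\le C\},\qquad k=1,\dots,n.$$
Using gates with accuracy $\eta_1$ and window $\Delta$, put
$$\tilde f=x_i-\frac1n\sum_{k=1}^n\Gamma(x_i;\mathcal G_k).$$
We claim that $|\tilde f-\alpha x_i|\le2\eta_1$ for some $\alpha\in[0,1]$, with $\alpha=1$ if $\sigma\ge\kappa/2$ and $\alpha=0$ if $\sigma\le2\kappa'$.

Proposition 2.2 gives some $\alpha\in[0,1]$ with error $\eta_1$. This proves the claim when $|x_i(t)|\le\eta_1$. Otherwise (6) holds on $[t-\Delta,t]$, and two cases need checking.

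- If $\sigma(t)\ge\kappa/2$, some $r_l$ is monotone on that interval, with speed at least $\kappa/(4C)$. It moves by at least $2b$ during $[t-\nu^2\Delta,t]$, so it crosses a level of every grid. Hence $|\tilde f-x_i|\le\eta_1$.
- If $\sigma(t)\le2\kappa'$, each $r_l$ moves by at most $3C\kappa'\Delta<b/n$ during $[t-\Delta,t]$. So at most $d-1$ grids have a member that vanishes there. Hence $|\tilde f|\le\eta_1+dL/n\le2\eta_1$.

Finally, let $f_i$ be the output of an ordinary lag with input $\tilde f$. Put $\Delta'=\min\{\kappa'/L^2,\eta_1/L\}$. On $[t-\Delta',t]$, $\sigma$ varies by at most $\kappa'$ and $x_i$ by at most $\eta_1$. Thus $\tilde f$ stays within $3\eta_1$ of the segment $[0,1]\,x_i(t)$. It stays within $3\eta_1$ of $x_i(t)$ if $\sigma(t)\ge\kappa$, and of $0$ if $\sigma(t)\le\kappa'$.

For a small time constant, $f_i(t)$ is eventually within $\eta_1$ of an average of these values, which gives the required estimates. Since $|\tilde f|\le L+1$ eventually, this time constant and the resulting $L'$ do not depend on $\tau_m$. $\Box$

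### 3.3. Multiplication by a function of the direction

**Proposition 3.4.** *Let $\chi$ be a continuous even function on the unit sphere of $\mathbb R^d$, and let $\varepsilon'>0$. There is $W$ with the following property. Given $L'\ge1$, $\kappa'>0$ and $0<\eta<1$, for each sufficiently small $\tau_m$, a network containing $x$ and an $L'$-regular signal $f$ can be extended by a signal $v$ such that, eventually,*
$$|v|\le W(|f|+\eta),\qquad\text{and}\qquad\big|v-\chi(x/\|x\|)f\big|\le\varepsilon'|f|+W\eta\ \text{ if }\sigma\ge\kappa'.$$

*Proof.* Regard $\chi$ as a function on projective space, with the angle between lines as distance. Choose $r<\pi/4$ so that the mean of $\chi$ on any ball of radius $r$ is within $\varepsilon'/2$ of its value at the center. Let $V$ be the volume of such a ball, and $W=V^{-1}\int|\chi|$.

Partition the space into finitely many cells $C_l$ of diameter at most $b<r$. Pick unit vectors $a_l$ representing points of $C_l$, and put $w_l=V^{-1}\int_{C_l}\chi$. Then $\sum|w_l|\le W$. For $b$ small enough,
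$$\Big|\sum_l\alpha_lw_l-\chi(\zeta)\Big|\le\varepsilon' \tag{7}$$
for every direction $\zeta$ and all $\alpha_l\in[0,1]$ such that $\alpha_l=1$ when $\operatorname{dist}(\zeta,a_l)\le r-b$ and $\alpha_l=0$ when $\operatorname{dist}(\zeta,a_l)\ge r+b$. Indeed, the sum differs from the mean on the ball by at most $V^{-1}\int|\chi|$ taken over a shell of width $4b$.

Put $\nu=\eta/(8L')$ and $\zeta(t)=x(t)/\|x(t)\|$. If $\sigma(t)\ge\kappa'$, then $\|x(t)\|\ge\kappa'/L$ and $\|\dot\zeta(t)\|\ge\kappa'/L^2$. Moreover, $\dot\zeta$ and $\ddot\zeta$ are uniformly bounded on an interval of fixed length ending at $t$. So there is $\Delta\le\nu$ such that, at all these times:

- $\zeta$ stays within an angle $b$ of $\zeta(t)$ on $[t-\Delta,t]$;
- the angle between $\zeta(t-\nu^2\Delta)$ and $\zeta(t)$ is at least $\beta=\nu^2\Delta\kappa'/(2L^2)$.

For each $l$, consider the compact set of pairs of unit vectors $(\zeta,\zeta')$ with $\operatorname{dist}(\zeta,a_l)\ge r+b$ and with mutual angle in $[\beta,b]$. For such a pair, the line through $\zeta+\zeta'$ is at distance greater than $r$ from $a_l$. The component of $a_l$ orthogonal to this line defines a linear form that vanishes on the line and has no zero on the closed ball of radius $r$ about $a_l$. A small perturbation preserves these properties and makes the form nonzero at $\zeta$. It then has opposite signs at $\zeta$ and $\zeta'$.

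By compactness, finitely many such forms separate all the pairs. Let $\mathcal G_l$ consist of their values at $x$, and put
$$v=\sum_lw_l\,\Gamma(f;\mathcal G_l),$$
with gates of accuracy $\eta$ and window $\Delta$. The first estimate is immediate. If $\sigma(t)\ge\kappa'$, Proposition 2.2 provides coefficients $\alpha_l$ as required in (7), and the second estimate follows. $\Box$

### 3.4. Proof of Theorem 3.1

(*if*) Take $N,c_0,\varphi,\kappa$ from Proposition 3.2. For the actual bank, eventually, $|F(e_t)-c_0x-\varphi(x)|\le2\varepsilon$, and $|\varphi(x)|\le4\varepsilon$ whenever $\sigma\le\kappa$.

The functions $\chi_i(\zeta)=\varphi(\zeta)\zeta_i$ are even. With $\zeta=x/\|x\|$ they satisfy
$$\chi_i(\zeta)x_i=\varphi(x)\zeta_i^2. \tag{8}$$
Apply Proposition 3.4 to each $\chi_i$ with $\varepsilon'=\varepsilon/(d(L+1))$. Let $W$ exceed all the resulting constants and all $\max|\chi_i|$. Choose $\eta<1$ with $dW\eta\le\varepsilon$.

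Let $f_i,\kappa',L'$ be given by Proposition 3.3, and let $v_i$ be given by Proposition 3.4 for $\chi_i$ and $f_i$. Only finitely many upper bounds have been placed on $\tau_m$. Put $\tilde v=\sum_iv_i$.

If $\sigma\le\kappa'$, then $|\tilde v|\le2dW\eta\le2\varepsilon$ and $|\varphi(x)|\le4\varepsilon$. If $\sigma\ge\kappa'$, then (8) gives
$$\Big|\tilde v-\varphi(x)\sum_i\alpha_i\zeta_i^2\Big|\le d\big(\varepsilon'(L+1)+2W\eta\big)\le3\varepsilon .$$
The sum lies in $[0,1]$. It equals 1 when $\sigma\ge\kappa$, and otherwise $|\varphi(x)|\le4\varepsilon$. In all cases $|\tilde v-\varphi(x)|\le7\varepsilon$, so the output $v=c_0x+\tilde v$ gives a $9\varepsilon$-realization of $F$.

(*only if*) Fix $s\ge0$ and a network that $\varepsilon$-realizes $F$. Let $H$ be its transfer matrix without resets, which is stable. For $|c|\le1$, apply $e(t)=ce^{s(t-T)}$ on $[0,T]$, starting on the solution of (3) that is proportional to $e^{st}$. These initial states are bounded independently of $T$ and $c$.

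Each trigger has constant sign or vanishes identically. For suitable initial values of $q$, this is therefore a solution without resets, and $v(T)=H(s)c$. Letting $T\to\infty$ gives $|H(s)c-F(ce^{-s\theta})|\le\varepsilon$. Since $\varepsilon$ is arbitrary, (5) follows.

For $m=1$, condition (5) is a consequence of homogeneity. $\Box$

A first consequence concerns Clegg's original aim. On a bounded frequency band, reset networks obey no gain–phase relation, and phase lead need not be paid for with harmonics.

**Corollary 3.5.** *Let $G$ be any continuous complex function on $[\omega_1,\omega_2]\subset(0,\infty)$, and let $\varepsilon>0$. There is a reset network such that, for all $\omega$ in this band and all $c\in\mathbb C$, every response to $e(t)=\operatorname{Re}(ce^{j\omega t})$ satisfies*
$$\limsup_{t\to\infty}\big|v(t)-\operatorname{Re}\big(G(\omega)ce^{j\omega t}\big)\big|\le\varepsilon|c| .$$

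*Proof.* The Laplace transform of a difference of two sinusoids has a numerator of degree at most three. By (1), the vector $x=(\xi_1,\dots,\xi_4)$ therefore determines the history $\operatorname{Re}(ce^{-j\omega\theta})$. So $\varphi(x)=\operatorname{Re}(G(\omega)c)$ is well defined, homogeneous and continuous on a closed cone. Extend it continuously to the unit sphere, take the odd part, and extend by homogeneity. Theorem 3.1 applies to $F=\varphi(x)$. $\Box$

## 4. The closed-loop reset control system

Consider a plant with disturbance $w$, control $u$, regulated output $z$ and measurement $y$:
$$\dot x_p=Ax_p+B_1w+B_2u,\qquad z=C_1x_p+D_{11}w+D_{12}u,\qquad y=C_2x_p+D_{21}w. \tag{9}$$

*Assumption A*:

- The measurement $y$ is scalar. The signals $w,u,z$ may have any dimensions.
- $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
- For each $i$, the $i$th row of $D_{11}$ or the $i$th row of $D_{12}$ is zero.

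The last condition holds, for example, when the plant is strictly proper and $z$ collects the tracking error and the control effort.

A causal map from $y$ to $u$, possibly nonlinear, time-varying and infinite-dimensional, is *admissible* if:

- for each $x_p(0)$ and each bounded $w$, the loop has a unique solution on every interval $[0,T]$;
- this solution is a Borel function of $(x_p(0),w)$, with the $L^1_{\rm loc}$ topology on signals;
- $\|(x_p,u)\|_\infty\le M(\|x_p(0)\|+\|w\|_\infty)$ for some constant $M$.

The controller has *gain at most $\gamma$* if, for all $R,\varepsilon>0$, there is $T$ such that
$$\|x_p(0)\|\le R,\quad\|w\|_\infty\le R\quad\Longrightarrow\quad|z(t)|\le\gamma\|w\|_\infty+\varepsilon\ \text{ for almost all }t\ge T. \tag{10}$$
This is implied by input-to-output stability with linear gain $\gamma$. For a stabilizing finite-dimensional LTI controller, the least such $\gamma$ is the usual peak-to-peak ($L_1$) norm.

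### 4.1. The reset controller

Choose $K_s,K_o$ so that $A+B_2K_s$ and $A-K_oC_2$ are Hurwitz, and use the standard observer-based structure [16]:
$$\dot{\hat x}=A\hat x+B_2u+K_oe,\qquad e=y-C_2\hat x,\qquad u=K_s\hat x+v. \tag{11}$$
The estimation error $\tilde x=x_p-\hat x$ and the innovation $e$ do not depend on $u$:
$$\dot{\tilde x}=(A-K_oC_2)\tilde x+(B_1-K_oD_{21})w,\qquad e=C_2\tilde x+D_{21}w. \tag{12}$$
Up to exponentially decaying terms,
$$z=T_1w+T_2v,\qquad e=T_3w, \tag{13}$$
where the $T_i$ are stable, $T_1(\infty)=D_{11}$ and $T_2(\infty)=D_{12}$. The reset controller consists of (11) and a reset network from $e$ to $v$.

**Theorem 4.1.** *Let Assumption A hold, and suppose that some admissible controller has gain at most $\gamma$. For every $\varepsilon>0$ there is a reset network such that the closed loop with (11) has the following properties.*

1. *Its continuous state is exponentially input-to-state stable with respect to $w$, whatever the reset instants are.*
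2. *Its gain is at most $\gamma+\varepsilon$, uniformly over all hybrid solutions and over bounded continuous initial states of plant and controller.*
3. *Every solution starting at rest satisfies $\|z\|_\infty\le(\gamma+\varepsilon)\|w\|_\infty$.*

The given controller need not be continuous, homogeneous or time-invariant, and its memory need not fade. The next step shows that imposing all these properties costs nothing.

### 4.2. From arbitrary controllers to homogeneous operators

Let $\mathbb B$ be the unit ball of histories of $w$, and let $S_\theta h=h(\cdot+\theta)$. Write $\mathcal Eh$ for the history of $T_3w$ when $w$ has history $h$. The map $\mathcal E$ is linear, weak* continuous on $\mathbb B$, and commutes with $S_\theta$.

Let $d_i$ be the sum of the absolute values of the $i$th row of $D_{11}$. Let $k_i$ be the $i$th row of the impulse response of $T_1-D_{11}$. Let $\mu_i$ be the $i$th row of the impulse response of $T_2$, regarded as a measure. For $F\in\mathcal F_1$, define
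$$J(F)=\max_{i,\ h\in\mathbb B}\Big[\,d_i+\int k_i(\theta)h(\theta)\,d\theta+\int\mu_i(d\theta)\,F(\mathcal ES_\theta h)\Big]. \tag{14}$$
Since $F$ is odd, $J(F)$ bounds the peak-to-peak gain of (13) with $v(t)=F(e_t)$.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, $\inf_{F\in\mathcal F_1}J(F)\le\gamma$.*

*Proof.* Call the infimum $\gamma_0$.

*Step 1: a dual measure.* Write the bracket in (14) as $a+\mathcal LF$, where $a$ is the sum of the first two terms. Both $a$ and $\mathcal LF$ are continuous functions on the compact space $\Omega$ of pairs $(i,h)$.

The functional $f\mapsto\inf_F\max_\Omega(f+\mathcal LF)$ is sublinear on $C(\Omega)$. It is finite because $\max\mathcal LF\ge0$, by oddness. By the Hahn–Banach theorem it dominates a linear functional that agrees with it at $a$. This functional is bounded above by $\max f$, so it is a probability measure $\pi$. It satisfies
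$$\int a\,d\pi=\gamma_0,\qquad\int\mathcal LF\,d\pi=0\quad\text{for all }F\in\mathcal F_1 .$$
Define a finite vector measure $\mathfrak m$ on $\mathbb B$ by
$$\int G\,d\mathfrak m=\int_\Omega\Big(\int\mu_i(d\theta)\,G(S_\theta h)\Big)\,d\pi(i,h).$$
Then $\int F\circ\mathcal E\,d\mathfrak m=0$ for all $F\in\mathcal F_1$.

*Step 2: removal of continuity.* We show that $\int G\,d\mathfrak m=0$ for every bounded Borel map $G$ on $\mathbb B$ such that, for all real $\lambda$,
$$\mathcal Eh'=\lambda\mathcal Eh\ \Longrightarrow\ G(h')=\lambda G(h). \tag{15}$$
Work with one component at a time, and put $\ell_k=\xi_k\circ\mathcal E$. For $n\ge k$ and any continuous $\psi$ on projective space, the map $\xi_k\,\psi([\xi_1:\dots:\xi_n])$ belongs to $\mathcal F_1$. Hence, on $\{\ell_k\ne0\}$, the measure $\ell_k\,d\mathfrak m$ vanishes on the $\sigma$-algebra generated by the ratios $\ell_l/\ell_k$, $l\ge1$.

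By (15), $G/\ell_k$ is constant wherever all these ratios are constant. By Lusin's separation theorem (disjoint analytic sets are separated by a Borel set [17, Theorem 14.7]), it is measurable for that $\sigma$-algebra. So $G$ has zero integral on $\{\ell_1=\dots=\ell_{k-1}=0,\ \ell_k\ne0\}$. These sets partition $\{\mathcal Eh\ne0\}$, and $G=0$ elsewhere.

*Step 3: experiments with the given controller.* Run the observer in (11) alongside the given controller, with $\hat x(0)=0$, and define $v=u-K_s\hat x$.

For a bounded history $h$ and $t>0$, perform the following experiment. Take $w(s)=h(t-s)$ on $[0,t]$. Take as $x_p(0)$ the state that the remaining history $S_th$ produces in (12). Then $e(s)=(\mathcal Eh)(t-s)$ on $[0,t]$, and admissibility gives $|v|\le M'\|h\|_\infty$ for a fixed $M'$.

For a small $\rho>0$, let $Q_t(h)$ be the mean of $v$ on $[t-\rho,t]$, with $Q_t=0$ for $t\le0$. This is a Borel function of $(t,h)$, with two further properties.

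First, $Q_t(h)$ depends on $h$ only through $\mathcal Eh$. Indeed, if two experiments have the same innovation, the control of the first produces the same $\hat x$ and the same $y=e+C_2\hat x$ in the second. By uniqueness it is also the control of the second.

Second, in the experiment $(h,t)$ the mean of $v$ on $[t-\theta-\rho,t-\theta]$ is $Q_{t-\theta}(S_\theta h)$. This holds because the experiment $(S_\theta h,t-\theta)$ is an initial part of $(h,t)$.

Fix $\varepsilon>0$. We claim that $\rho$ can be chosen so that, for each $\Lambda>1$ and all sufficiently large $t$,
$$a(i,h)+\int\mu_i(d\theta)\,\lambda^{-1}Q_{t-\theta}(\lambda S_\theta h)\le\gamma+3\varepsilon \tag{16}$$
for all $(i,h)\in\Omega$ and $1\le|\lambda|\le\Lambda$. Apply (10) to the experiment $(\lambda h,t)$, and distinguish the two cases of Assumption A.

- Suppose that row $i$ of $D_{11}$ is zero. Average the inequality $z_i/\lambda\le\gamma+\varepsilon$ over $[t-\rho,t]$. The contribution of $v$ is the integral in (16). The contribution of $w$ changes by an amount that tends uniformly to zero with $\rho$, since translation is continuous in $L^1$.
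- Suppose that row $i$ of $D_{12}$ is zero. After time $t$, let $w$ be $\lambda$ times the vector of signs of row $i$ of $D_{11}$. Continuity of $x_p$ gives $d_i+(C_1x_p(t))_i/\lambda\le\gamma+\varepsilon$. Now $\mu_i$ has an integrable density. Replacing $v$ by its moving mean therefore changes the left side by an amount that tends uniformly to zero with $\rho$.

These errors do not depend on $\Lambda$, because $|v/\lambda|\le M'$. The free responses and the tails of the kernels tend uniformly to zero as $t\to\infty$. This proves (16).

*Step 4: averaging over time and amplitude.* Let $G_\Lambda(h)$ be the average of $\lambda^{-1}Q_t(\lambda h)$, where $t$ is uniform on $[0,T_\Lambda]$, $\log|\lambda|$ is uniform on $[0,\log\Lambda]$, and both signs of $\lambda$ have equal weight. For $h\in\mathbb B$, shifting $t$ by $\theta$ changes this average by at most $2M'\min\{1,\theta/T_\Lambda\}$. For $T_\Lambda$ large, averaging (16) and integrating against $\pi$ thus gives
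$$\gamma_0+\int G_\Lambda\,d\mathfrak m\le\gamma+4\varepsilon. \tag{17}$$

The map $G_\Lambda$ is defined for all bounded histories, depends only on $\mathcal Eh$, and satisfies $|G_\Lambda(h)|\le M'\|h\|_\infty$. For $h\in\mathbb B$ and $c\neq0$,
$$|cG_\Lambda(h/c)-G_\Lambda(h)|\le2M'\,\big|\log|c|\big|\,/\log\Lambda. \tag{18}$$
Let $c(h)$ be the first nonzero $\ell_k(h)$. Put $\tilde G_\Lambda(h)=c(h)G_\Lambda(h/c(h))$, and $\tilde G_\Lambda(h)=0$ if $\mathcal Eh=0$. In the latter case also $G_\Lambda(h)=G_\Lambda(0)=0$.

The map $\tilde G_\Lambda$ is Borel, is bounded by $M'$, and satisfies (15). By Step 2 its integral is zero. By (18), $\tilde G_\Lambda-G_\Lambda\to0$ pointwise and boundedly as $\Lambda\to\infty$. Hence (17) gives $\gamma_0\le\gamma+4\varepsilon$, and $\varepsilon$ is arbitrary. $\Box$

*Proof of Theorem 4.1.* Choose $F\in\mathcal F_1$ with $J(F)\le\gamma+\varepsilon/2$. Since $e$ is scalar, Theorem 3.1 gives a network that $\varepsilon'$-realizes $F$, for any $\varepsilon'>0$.

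The closed loop is the cascade of the stable system (12), the network, and the stable system $\dot{\hat x}=(A+B_2K_s)\hat x+B_2v+K_oe$. Part 1 follows from Proposition 2.1(2).

Let $\|w\|_\infty\le1$, and let $C$ be the peak-to-peak norm of $T_3$. After a uniformly bounded time, $|e|\le C+1$. Regard the network as started at that time. The history of its input differs from $\mathcal Ew_t$ by a term that tends weak* to zero, uniformly. Hence, eventually,
$$|v(t)-F(\mathcal Ew_t)|\le(C+2)\varepsilon'.$$
For $\varepsilon'$ small, (13) and (14) give $|z|\le\gamma+\varepsilon$ eventually. Part 2 follows by scaling. Part 3 follows by scaling and by prolonging a solution at rest into the past. $\Box$

### 4.3. A case study: tracking with an undamped plant

Consider the unity feedback loop with reference $w$ and error $z=y=w-Pu$. Let $Z=\{1,4,\dots,4^{n-1}\}$, and take a minimal realization of
$$P_n(s)=\frac{\prod_{k\in Z}(s^2+k^2)}{s\prod_{1\le k\le4^n,\ k\notin Z}(s^2+k^2)} .$$
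Assumption A holds.

**Corollary 4.3.** *Every proper rational LTI controller that internally stabilizes $P_n$ has peak-to-peak gain at least $\sqrt{n/3}$ from reference to error. There is a reset controller, with the properties listed in Theorem 4.1, whose gain is at most 4.*

*Proof.* (*LTI controllers*) The sensitivity function equals 1 at $\pm jk$ for $k\in Z$. It vanishes at the other integer frequencies up to $4^n$. The Riesz product
$$w(t)=\operatorname{Im}\prod_{k\in Z}\big(1+jn^{-1/2}\cos kt\big)$$
contains only integer frequencies below $4^n$, and $|w|\le(1+1/n)^{n/2}\le\sqrt3$. Its steady-state error is its component at the frequencies $\pm Z$. This component is $n^{-1/2}\sum_{k\in Z}\cos kt$, whose peak is $\sqrt n$.

(*Reset controllers*) Use normalized norms on $[0,2\pi]$. Four signed powers of 4 sum to zero only if they cancel in pairs. So every real trigonometric polynomial $f$ with frequencies in $\pm Z$ satisfies $\|f\|_4^4\le3\|f\|_2^4$, and Hölder's inequality gives $\|f\|_2\le\sqrt3\|f\|_1$. By the Hahn–Banach theorem, for each such $f$ there is a periodic function $\Phi$ with the same Fourier coefficients on $\pm Z$ and
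$$\|\Phi\|_\infty\le\sqrt3\,\|f\|_2. \tag{19}$$
Taking the one of least $L^2$ norm makes the choice Borel.

In (11) with $\hat x(0)=0$, one has $z=z_0+T_2v$, where $z_0$ is a stable filtering of $e$ and is available to the controller. Up to a decaying term, $z_0=T_1w$. Moreover, $T_1(jk)=1$ for $k\in Z$, and the finite zeros of $T_2$ are those of $P_n$.

Divide time into blocks of length $T\in2\pi\mathbb N$. Let $\Phi=0$ on the first block. On each later block, let $\Phi$ be given by (19), with the Fourier coefficients on $\pm Z$ that $z_0$ had on the preceding block. These differ from the coefficients of $w$ by $O(\|w\|_\infty/T)$ and a decaying term. By Bessel's inequality,
$$|\Phi|\le\big(\sqrt3+O(1/T)\big)\|w\|_\infty$$
up to a decaying term.

Put $H_\rho=(1+\rho s)^{-l}$, with $l$ larger than the relative degree of $P_n$, and apply
$$v=-T_2^{-1}H_\rho\,(z_0-\Phi).$$
The only poles of this filter outside the open left half-plane are simple poles at $\pm jk$, $k\in Z$. The integrals $\int_0^t(z_0-\Phi)e^{-jks}\,ds$ telescope over the blocks. They are therefore bounded by a constant times $\|x_p(0)\|+\|w\|_\infty$. The same is true of $v$, and the controller is admissible.

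The error is $z=(1-H_\rho)z_0+H_\rho\Phi$. The filter $H_\rho$ has peak-to-peak norm 1. Since $T_1-1$ is stable and strictly proper, $(1-H_\rho)T_1$ has norm at most $2+o(1)$ as $\rho\to0$. For $\rho$ small and $T$ large the gain is at most $3.8$, because $2+\sqrt3<3.8$. Theorem 4.1 completes the proof. $\Box$

### 4.4. A case with several measurements

The obstruction (5) has a closed-loop counterpart, which shows that the scalar measurement in Assumption A cannot be dropped.

**Example 4.4.** Let $y=w\in\mathbb R^n$, and index the components of $z$ by the sign vectors $b\in\{1,-1\}^n$. Consider
$$\dot z=-z+B_1w+B_2u,\qquad(B_1w)_b=b^\top w/\sqrt n,$$
where the columns of $B_2$ form a basis of $\{z:\sum_bz_b\,b=0\}$.

The argument for (19) applies equally to linear functions of independent signs. It gives a static nonlinear control $u(w)$, bounded linearly in $w$, with $|B_1w+B_2u(w)|\le\sqrt3|w|$. So an admissible controller has gain at most $\sqrt3$.

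Now take any interconnection of LTI and CI blocks, with linear triggers, that makes the loop asymptotically stable. The closed-loop flow matrix is invertible, since a vector in its kernel would give a constant solution without resets. For each constant $w$, the equilibrium of the flow is likewise a solution without resets.

At this equilibrium $z=Uw$, where $U=B_1+B_2U_0$ for some matrix $U_0$. The mean over $b$ of $\sum_ib_iU_{bi}$ is $\sqrt n$, so some row of $U$ has absolute sum at least $\sqrt n$. The gain of every such reset controller is therefore at least $\sqrt n$, which exceeds $\sqrt3$ for $n\ge4$.

## 5. Conclusions

With independent linear triggers, the two-input Clegg integrator is a universal element for homogeneous fading-memory operators with a scalar input. For vector inputs, linearity on non-decaying real exponentials is the only obstruction.

Under Assumption A, every limit on the peak-to-peak performance of these reset controllers is therefore a limit for all admissible controllers. Performance arbitrarily close to the optimum is compatible with exponential stability under arbitrary reset instants.

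The networks constructed here are large. The number of blocks needed for a given accuracy remains open, as do the optimal performance with the error as the only trigger and the corresponding questions for uncertain plants.
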